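# Sparse Random Embeddings Are Asymptotically the Worst Case for Decoupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Skorski, Temperoni and Theobald (2022) base their explicit analysis of sparse random embeddings on the inequality $\|\sum_{i\ne j}Z_iZ_j\|_d\le 4\|\sum_iZ_i\|_d^2$ for independent symmetric variables and even $d$. They suggest that the factor 4, which comes from decoupling, can be lowered. We determine by how much. We show that (a) the best factor is $4-(8\sqrt{\ln 2}+o(1))/\sqrt d$, and a row of a sparse embedding attains it; (b) the best constant in the $L_d$ decoupling inequality for *all* real quadratic forms has the same expansion; and (c) for real canonical U-statistics of any order $k$, the best decoupling constant is $k^k\big(1-(\sqrt{2k(k-1)\ln k}+o(1))/\sqrt d\big)$. The upper bound rests on a structural result: the large values of a nearly extremal chaos are produced by $O(\sqrt d)$ coordinates, which can be recognized among independent copies.

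## 1 Introduction

### 1.1 Background: Sparse Embeddings and Quadratic Chaos

Random linear maps nearly preserve Euclidean norms [10], even when they are sparse [12]. In the standard construction, each column of an $m\times n$ matrix $A$ independently receives $s$ entries $\pm1/\sqrt s$, with uniformly random positions and signs. The error $\|Ax\|_2^2-\|x\|_2^2$ equals $s^{-1}\sum_{r=1}^mE_r(x)$, where

$$E_r(x)=\sum_{i\ne j}Z_iZ_j,\qquad Z_i=\sqrt s\,A_{r,i}\,x_i .$$

The dependence of the error on $\|x\|_\infty/\|x\|_2$ was determined up to unspecified constants in [7, 9]. To obtain explicit constants, Skorski, Temperoni and Theobald [17, Lemma 1] reduce the quadratic form to a linear one. For independent symmetric $Z_i$ and even $d$, they prove

$$\Big\|\sum_{i\ne j}Z_iZ_j\Big\|_d\le 4\,\Big\|\sum_iZ_i\Big\|_d^2. \tag{1}$$

The factor 4 is inherited from the classical decoupling inequality [3, 19]. For independent mean-zero $Z_i$ with independent copies $Z_i'$, it reads

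$$\Big\|\sum_{i\ne j}a_{ij}Z_iZ_j\Big\|_d\le 4\,\Big\|\sum_{i\ne j}a_{ij}Z_iZ_j'\Big\|_d. \tag{2}$$

### 1.2 Motivation: Is the Factor 4 an Artifact?

The constant in (1) multiplies the distortion bound of [17]. Where distortion scales as $m^{-1/2}$, it therefore enters the dimension quadratically. The authors note that $\sqrt2$ suffices for $d=2$, and they propose hypercontractivity as a route to better constants for general $d$. The Gaussian case is also encouraging, since there (2) holds with the factor 2 for every $d$ [13].

A failure probability $\delta$ calls for $d\approx\ln(1/\delta)$. We therefore ask how much can be saved for large $d$. We also ask whether the special form (1), with rank-one coefficients and sparse signs, allows a larger saving than the general inequality (2).

### 1.3 Contributions

**An Extremal Example.** A row of a sparse embedding, applied to a flat vector, forces the constant in (1) to be at least $4-8\sqrt{\ln2/d}-O(d^{-1}\ln d)$. Hence no constant below 4 works for all $d$, in either (1) or (2).

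**A Matching Improvement of Decoupling.** We prove (1) and (2) with the constant $4-8\sqrt{\ln2/d}+O(d^{-7/12})$. Up to this error term, no choice of coefficients and distributions is worse than a sparse embedding.

**Every Order.** Both bounds extend to real canonical U-statistics of order $k$. They show that the classical constant $k^k$ is the limit of the best $L_d$ constants, and they give the exact first correction (Theorem 1).

### 1.4 Related Work

**Decoupling Inequalities.** Decoupling of multilinear forms goes back to McConnell and Taqqu [14]. Kwapień [13] obtained the constant $k^k$ for symmetric variables and $k^{k/2}$ for Gaussians. De la Peña, Montgomery-Smith and Szulga [4] obtained $k^k$ for mean-zero variables; see [3] for U-statistics. Their proof applies Jensen's inequality twice. Our upper bound starts from this proof and shows that the two applications cannot both be nearly tight.

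**Better Constants.** Carando, Marceca and Sevilla-Peris [2] show that for a fixed symmetric distribution with enough moments, and a fixed exponent, the constant is $k^{k/2}$ up to a factor exponential in $k$. O'Donnell and Zhao [15] obtain polynomial constants when only one block is decoupled. Both works concern growth in $k$, whereas we fix $k$ and allow all distributions. Sharp constants are known for second-moment decoupling of sums [5] and for Rosenthal-type bounds on bilinear forms [8]. We know of no earlier determination of either term of our expansion for real-valued chaos.

**Poisson Behavior.** Sparse three-valued variables are classical test cases for moment inequalities [11], and Poisson-type tail bounds for sparse embeddings appear in [16]. Our example is of this kind, with an intensity that is exponentially small in $\sqrt d$.

**Tools We Borrow.** Lemma 2 uses a standard polynomial argument (compare [6, 13]) and is a simple relative of Bourgain's square-function estimate [1]. Averaging over balanced partitions is familiar from lower bounds on maximum cuts and is used for decoupling in [2]. The likelihood-ratio bound in the proof of Lemma 5 is the usual device of information-theoretic converses [18].

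## 2 Sharp Constants for Chaos Estimation

We state the lemmas and the main theorem here. All proofs are in Appendix A.

### 2.1 Preliminaries & Notation

Fix $k\ge2$. Implied constants depend only on $k$, and $d$ is a real number that is sufficiently large in terms of $k$. We write $\|X\|_d=(\mathbb E|X|^d)^{1/d}$, $(N)_q=N(N-1)\cdots(N-q+1)$, and

$$\gamma_k=\sqrt{2k(k-1)\ln k}.$$

Let $I$ be the set of $k$-tuples $\mathbf i=(i_1,\dots,i_k)$ of distinct elements of $[n]$. Let $X_1,\dots,X_n$ be independent, with values in arbitrary measurable spaces. Let $(X_{ij})_{i\le n,\,j\le k}$ be an array of independent variables with $X_{ij}\sim X_i$.

A real kernel $h_{\mathbf i}$ is *canonical* if integrating $h_{\mathbf i}(X_{i_1},\dots,X_{i_k})$ over any one argument gives zero almost surely. For canonical kernels with finite $d$-th moments, put

$$U=\sum_{\mathbf i\in I}h_{\mathbf i}(X_{i_1},\dots,X_{i_k}),\qquad V=\sum_{\mathbf i\in I}h_{\mathbf i}(X_{i_11},\dots,X_{i_kk}).$$

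We study two constants, both required to work for all $n$:

- $D_{k,d}$ is the least constant such that $\|U\|_d\le D_{k,d}\|V\|_d$ for all variables and kernels as above.
- For even $d$, $C_{k,d}$ is the least constant such that $\|\sum_{\mathbf i\in I}Z_{i_1}\cdots Z_{i_k}\|_d\le C_{k,d}\|\sum_iZ_i\|_d^k$ for all independent symmetric $Z_i\in L_d$.

### 2.2 Construction of the Example

Let $Y_1,\dots,Y_n$ be independent, equal to $\pm1$ with probability $p/2$ each and to $0$ otherwise. For $p=s/m$, this is a row of $\sqrt s\,A$.

**Lemma 1.** *Let $p\le1/2$, let $\nu$ be a positive integer, and suppose $N=k\nu\le n/2$. Put $\lambda=np/2$ and $\beta=\lambda e^{d/\nu}/\nu$. Then*

$$\frac{\mathbb E\big|\sum_{\mathbf i\in I}Y_{i_1}\cdots Y_{i_k}\big|^d}{\big(\mathbb E|\sum_iY_i|^d\big)^k}\ \ge\ \Big(\frac{(N)_k}{\nu^k}\Big)^d\Big(\frac{\beta e^{1-\beta}}{k}\Big)^N\,\frac{e^{-N^2/n-4\lambda}}{2^ke\sqrt N}.$$

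We will take $\beta=1$. The chaos is then large because of $N$ non-zero entries of equal sign, while each of the $k$ linear factors has only $N/k$ such entries. This gives the ratio $k^{kd}$, reduced by two factors. The missing diagonal costs about $\exp(-\binom k2d/N)$, and distributing the entries among $k$ copies costs $k^{-N}$. The best compromise is

$$\min_{N>0}\Big\{\binom k2\frac dN+N\ln k\Big\}=\gamma_k\sqrt d. \tag{3}$$

### 2.3 Key Techniques for the Upper Bound

We show that every chaos pays both costs in (3). The main task is to find a quantity that plays the role of $N$.

#### Marking the Entries Behind a Large Value

Normalize $\|U\|_d=1$. We may assume that the kernels are invariant under simultaneous permutation of indices and arguments. Indeed, symmetrizing them preserves $U$ and replaces $V$ by an average of variables distributed as $V$.

The array defines a symmetric $k$-linear form on $\mathbb R^{n\times k}$:

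$$H(y^1,\dots,y^k)=\sum_{\mathbf i\in I}\sum_{\mathbf j\in[k]^k}h_{\mathbf i}(X_{i_1j_1},\dots,X_{i_kj_k})\,y^1_{i_1j_1}\cdots y^k_{i_kj_k}.$$

No term of $H$ uses the same row of the array twice. With $\mathbf 1$ the all-ones matrix, put

$$W=H(\mathbf 1,\dots,\mathbf 1),\qquad B(y,z)=H(y,z,\mathbf 1,\dots,\mathbf 1),\qquad K=B/W,$$

where $K=0$ if $W=0$. Define $\ell\in\mathbb R^{n\times k}$ by $\langle\ell,y\rangle=K(y,\mathbf 1)$. We write $\circ$ for the entrywise product of matrices and $|\cdot|_2$ for their Euclidean norm.

A vector $a\in[k]^n$ *marks* the cells $(i,a_i)$. Let $b$ be the indicator of the unmarked cells, and put

$$f(a)=H(\mathbf 1-b,\dots,\mathbf 1-b),\qquad \xi=\mathbf 1-\tfrac{k}{k-1}\,b .$$

Thus $f(a)$ is $U$ evaluated at the marked entries. The matrix $\xi$ equals $1$ on marked cells and $-1/(k-1)$ elsewhere, so its rows sum to zero. For $S\subseteq[n]$, let $\xi_S$ be $\xi$ with the rows outside $S$ set to zero.

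For a tuple $\pi=(\pi_1,\dots,\pi_n)$ of permutations of $[k]$, let $c_j^\pi$ be the indicator of the cells $(i,\pi_i(j))$, and put

$$g(\pi)=k^kH(c_1^\pi,\dots,c_k^\pi).$$

Each $g(\pi)$ is distributed as $k^kV$. Let $\mathbb E_a$ and $\mathbb E_\pi$ denote uniform averages with the array fixed, and define

$$F^d=\mathbb E_a|f(a)|^d,\qquad G^d=\mathbb E_\pi|g(\pi)|^d,\qquad e^\Gamma=\mathbb E\,G^d=k^{kd}\|V\|_d^d .$$

Then $\mathbb EF^d=1$, and $\|U\|_d/\|V\|_d=k^ke^{-\Gamma/d}$.

Let $\mathbb P$ be the joint law of the array and an independent uniform $a$. Let $\mathcal M$ be the $\sigma$-field generated by $a$ and the marked entries. Canonicity and the independence of the $\pi_i$ give

$$f(a)=\mathbb E[W\mid\mathcal M],\qquad W=\mathbb E_\pi\,g(\pi). \tag{4}$$

Applying Jensen's inequality to these two identities gives $\Gamma\ge0$, which is the classical bound $k^k$.

To measure the two losses, we use the probability measure $\mathbb Q=|f(a)|^d\,\mathbb P$ and the variables

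$$J_1=d\ln\frac{|f(a)|}{F},\qquad J_2=d\ln\frac{G}{|W|}\ \ge0,$$

with $J_2=\infty$ if $W=0$. Both $f(a)$ and $F$ are non-zero $\mathbb Q$-almost surely. The density of $\mathbb Q$ is $\mathcal M$-measurable. Hence, under $\mathbb Q$ and given $\mathcal M$, the unmarked entries are independent and keep their original laws.

We use three scales:

$$\eta=d^{-1/12},\qquad \zeta=d^{-5/12},\qquad \theta=d^{-7/12}.$$

#### Unmarked Entries Are Negligible

A function of independent variables has *degree at most $k$* if it is a finite sum of integrable functions, each depending on at most $k$ of the variables. Put $\Delta_v=\mathrm{Id}-\mathbb E_v$, where $\mathbb E_v$ integrates out variable $v$.

**Lemma 2.** *If $\Psi$ has degree at most $k$, then*

$$\Big\|\sum_v\Delta_v\Psi\Big\|_1\le2k^2\|\Psi\|_1,\qquad \mathbb E\Big(\sum_v(\Delta_v\Psi)^2\Big)^{1/2}\le8k^2\|\Psi\|_1 .$$

If decoupling is nearly tight, then $g(\pi)/f(a)$ is close to 1 under $\mathbb Q$. Lemma 2 turns this into the following estimates.

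**Lemma 3.** *Suppose $\Gamma\le\gamma_k\sqrt d$. With $\mathbb Q$-probability $1-O(\eta)$, we have $W\ne0$ and*

$$|K(b,\mathbf 1)|\le\zeta,\quad |K(b,b)|\le\zeta,\quad |b\circ\ell|_2\le\zeta,\quad |K(\xi_S,b)|\le\zeta\sqrt{|S|}\ \text{ for all }S\subseteq[n].$$

#### Redistributing the Marked Entries

The next lemma holds for every fixed array. Part (a) gives an approximate positivity of $K$. Part (b) produces the first cost in (3).

**Lemma 4.** *Let $S\subseteq[n]$.*

*(a) If $S$ does not depend on $a$, then $\mathbb E_a|W-B(\xi_S,\xi_S)|^d\le G^d$.*

*(b) For every $a$ and every positive multiple $N$ of $k$ with $|S|\le N\le d$,*

$$\Big|W+\binom k2\frac{B(\xi_S,\xi_S)}{N-1}\Big|\le\Big((N+1)^{k/d}+O(N^{-2})\Big)\,G .$$

#### Few Rows Carry the Chaos

By Lemma 3, the large entries of $\ell$ lie almost only in marked cells. Since $\ell$ depends on the array alone, each such entry reveals one of the $a_i$ and contributes about $\ln k$ to $J_1$. The other rows turn out to be negligible.

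**Lemma 5.** *Suppose $\Gamma\le\gamma_k\sqrt d$. On an event of $\mathbb Q$-probability $1-O(\eta)$ the following holds. If $J_1+J_2\le\gamma_k\sqrt d$, then there is a set $T\subseteq[n]$ with*

$$|T|\ln k\le J_1+O(\eta\sqrt d)\qquad\text{and}\qquad K(\xi_T,\xi_T)\ge1-O(\eta).$$

### 2.4 The Best Constants

Lemma 1 gives the lower bound below. For the upper bound we apply Lemma 4(b) to the set $T$ of Lemma 5.

**Theorem 1 (Best Decoupling Constant).** *For every $k\ge2$, as $d\to\infty$,*

$$1-\frac{\gamma_k}{\sqrt d}-O\Big(\frac{\ln d}{d}\Big)\ \le\ \frac{D_{k,d}}{k^k}\ \le\ 1-\frac{\gamma_k}{\sqrt d}+O\big(d^{-7/12}\big).$$

*For even $d$, the same bounds hold for $C_{k,d}$. Both lower bounds are witnessed by $\sum_{\mathbf i\in I}Y_{i_1}\cdots Y_{i_k}$ for suitable $n$ and $p$.*

Since $\gamma_2=2\sqrt{\ln2}$, we obtain the answer to the question raised in [17].

**Corollary 1 (Quadratic Chaos).** *The best constants in (1) and in (2) both equal*

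$$4-8\sqrt{\frac{\ln2}{d}}+O\big(d^{-7/12}\big).$$

### 2.5 Discussion

**Remark 1 (Small Moments).** Theorem 1 is asymptotic, and the saving for small $d$ is substantial. For example, $C_{2,4}=8^{1/4}\approx1.68$. To see this, let $\Sigma_1,\Sigma_2,\Sigma_3$ be the sums of $\mathbb EZ_i^4Z_j^4$, $\mathbb EZ_i^4Z_j^2Z_l^2$ and $\mathbb EZ_i^2Z_j^2Z_l^2Z_q^2$ over ordered tuples of distinct indices. Expanding gives

$$\mathbb E\Big(\sum_{i\ne j}Z_iZ_j\Big)^4=8\Sigma_1+48\Sigma_2+60\Sigma_3,\qquad \Big(\mathbb E\Big(\sum_iZ_i\Big)^4\Big)^2\ge\Sigma_1+6\Sigma_2+9\Sigma_3 .$$

The ratio is at most 8. It tends to 8 for $Z_i=Y_i$ when $p\to0$ and then $n\to\infty$.

**Remark 2 (Relation to the Earlier Analysis).** From [17] we take only the argument that bounds the decoupled form by a product of linear forms. We do not use the Schur-concavity statement [17, Lemma 2], which needs a restriction on $p$. For a unit vector $x$ we have $\mathbb E(\sum_ix_iY_i)^4=3p^2+p(1-3p)\sum_ix_i^4$, and this is strictly Schur-convex in $(x_i^2)$ when $0<p<1/3$.

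## 3 Consequences for Sparse Embeddings

One might hope to avoid the example by restricting to actual embedding matrices, by fixing their density, or by decoupling the whole error rather than each row. The next result limits all three approaches.

Write $L_r(x)=\sqrt s\,(Ax)_r$, so that (1) reads $\|E_r(x)\|_d\le4\|L_r(x)\|_d^2$. Let $A'$ be an independent copy of $A$.

**Proposition 1.** *Let $x=(1,\dots,1)\in\mathbb R^n$.*

*(a) For $s=1$ and every large $d$, there are $n=O(d)$ and $m$ such that*

$$\frac{\|E_r(x)\|_d}{\|L_r(x)\|_d^2}\ge4-8\sqrt{\frac{\ln 2}{d}}-O\Big(\frac{\ln d}{d}\Big).$$

*(b) For every fixed density $p=s/m\le1/100$,*

$$\liminf_{d\to\infty}\ \sup_n\ \frac{\|E_r(x)\|_d}{\|L_r(x)\|_d^2}\ge4\exp\Big(-\frac{2}{\ln(1/(8p))}\Big).$$

*(c) For $s=1$, fixed $n\ge2$ and $m=\lceil e^{2d/n}\rceil$,*

$$\liminf_{d\to\infty}\ \frac{\big\|\,\|Ax\|_2^2-\|x\|_2^2\,\big\|_d}{\|\langle Ax,A'x\rangle\|_d}\ge4\Big(1-\frac1n\Big).$$

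Padding $x$ with zeros changes none of these ratios, so the input dimension may always be taken larger than $m$. Part (b) shows that a constant depending on the density, but not on $d$, saves at most $O(1/\ln(m/s))$. These bounds concern the reduction to linear or bilinear forms. They do not restrict analyses that estimate the quadratic form directly.

## 4 Conclusions

The factor 4 in the chaos estimate of [17] can be lowered by $(8\sqrt{\ln2}+o(1))/\sqrt d$ and by no more. The same saving is available for every real quadratic form, and an analogous statement holds in every order. We have not determined the exact constants for general finite $d$, and we do not expect the exponent $7/12$ in the error term to be optimal.

## Appendix A. Proofs

### A.1 Proof of Theorem 1

*Comparison of the constants.* Let $d$ be even, let the $Z_i$ be symmetric, and take product kernels. Every monomial in the independent copies $Z_{ij}$ has non-negative expectation. As in [17], restoring the diagonal terms can therefore only increase the $d$-th moment:

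$$\|V\|_d\le\Big\|\prod_{j=1}^k\sum_iZ_{ij}\Big\|_d=\Big\|\sum_iZ_i\Big\|_d^k .$$

Hence $C_{k,d}\le D_{k,d}$.

*Lower bound.* Let $N=k\nu$ be the least multiple of $k$ above $(\binom k2d/\ln k)^{1/2}$. Take $n\ge N^2$ and choose $p$ so that $\beta=1$. Then $\lambda=\nu e^{-d/\nu}\to0$, and Lemma 1 applies. We have

$$\frac{(N)_k}{\nu^k}=k^k\exp\Big(-\binom k2\frac1N+O(N^{-2})\Big).$$

By (3), uniformly in $n\ge N^2$,

$$\Big\|\sum_{\mathbf i\in I}Y_{i_1}\cdots Y_{i_k}\Big\|_d\ge k^k\exp\Big(-\frac{\gamma_k}{\sqrt d}-O\Big(\frac{\ln d}d\Big)\Big)\Big\|\sum_iY_i\Big\|_d^k. \tag{5}$$

This proves both lower bounds for even $d$.

For general $d$, let $n\to\infty$ with $d$ and $\lambda$ fixed. The variables $V$ and $\prod_j\sum_iY_{ij}$ agree unless some row of the array has two non-zero entries. This has probability at most $k^2np^2\to0$. Both variables are bounded in absolute value by a product of $k$ independent $\mathrm{Binom}(n,p)$ variables, whose $2d$-th moment stays bounded. Hence $\|V\|_d-\|\sum_iY_i\|_d^k\to0$. Since $\|\sum_iY_i\|_d\ge\sqrt{2\lambda}$, inequality (5) gives the lower bound on $D_{k,d}$.

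*Upper bound.* We must show that $e^{-\Gamma/d}\le1-(\gamma_k-O(\eta))/\sqrt d$. This is immediate if $\Gamma>\gamma_k\sqrt d$, so assume $\Gamma\le\gamma_k\sqrt d$. Put $J=J_1+J_2$, and let $\mathcal E$ be the event of Lemma 5. We claim that

$$J\ge(\gamma_k-O(\eta))\sqrt d\quad\text{on }\mathcal E. \tag{6}$$

We may assume $J\le\gamma_k\sqrt d$. Then $W\ne0$, and Lemma 5 provides a set $T$ with $|T|=O(\sqrt d)$. Let $N$ be the least multiple of $k$ above $|T|+\eta\sqrt d$. Then $d^{5/12}\le N=O(\sqrt d)$ and

$$J_1\ge N\ln k-O(\eta\sqrt d).$$

Apply Lemma 4(b) with $S=T$ and divide by $|W|$:

$$1+\binom k2\frac{1-O(\eta)}{N}\le\big(1+O(d^{-5/6})\big)\,e^{J_2/d}.$$

Taking logarithms gives

$$J_2\ge(1-O(\eta))\binom k2\frac dN-O(d^{1/6}).$$

Adding the bounds on $J_1$ and $J_2$ and using (3) proves (6).

By (4), $\mathbb E_{\mathbb Q}[W/f(a)]=1$. We also have $|W/f(a)|=(G/F)e^{-J/d}$ and $\mathbb E_{\mathbb Q}(G/F)^d\le\mathbb EG^d=e^\Gamma$. Hölder's inequality therefore gives

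$$e^{-\Gamma/d}\le\big(\mathbb E_{\mathbb Q}\,e^{-J/(d-1)}\big)^{1-1/d}. \tag{7}$$

On $\mathcal E$ we use (6). Outside $\mathcal E$ we use $e^{-J/(d-1)}\le1+e^{-J}/(d-1)$, together with $\mathbb E_{\mathbb Q}e^{-J}\le\mathbb E_{\mathbb Q}e^{-J_1}\le\mathbb EF^d=1$. This yields

$$\mathbb E_{\mathbb Q}\,e^{-J/(d-1)}\le1-\mathbb Q(\mathcal E)\,\frac{\gamma_k-O(\eta)}{\sqrt d}+\frac1{d-1}\le1-\frac{\gamma_k-O(\eta)}{\sqrt d}.$$

Substituting into (7) completes the proof, because $\eta/\sqrt d=d^{-7/12}$. ∎

### A.2 Proof of Lemma 1

Let $M_+$ and $M_-$ count the $Y_i$ equal to $1$ and to $-1$. Then $|\sum_iY_i|\le\max(M_+,M_-)$ and $\Pr[M_\pm=j]\le\lambda^j/j!$. Using $j/\nu\le e^{j/\nu-1}$, we get

$$\mathbb E\Big|\sum_iY_i\Big|^d\le2\nu^de^{-d}\sum_{j\ge0}\frac{(\lambda e^{d/\nu})^j}{j!}=2\nu^de^{-d+\beta\nu}.$$

The denominator in the lemma is thus at most $2^k\nu^{kd}e^{-kd+\beta N}$.

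On the event $M_+=N$, $M_-=0$, the chaos equals $(N)_k$. This event has probability

$$\frac{(n)_N}{n^N}\cdot\frac{\lambda^N}{N!}\cdot(1-p)^{n-N}\ \ge\ e^{-N^2/n}\cdot\frac{(\beta e/k)^Ne^{-kd}}{e\sqrt N}\cdot e^{-4\lambda}.$$

Here we used $1-t\ge e^{-2t}$ on $[0,1/2]$, the identity $\lambda^N=(\beta\nu)^Ne^{-kd}$, and $N!\le e\sqrt N(N/e)^N$. Multiplying by $(N)_k^d$ and dividing by the bound on the denominator gives the claim. ∎

### A.3 Proof of Lemma 2

For a set $S$ of variables, let $\Psi_t=\prod_{v\in S}(\mathrm{Id}-t\Delta_v)\Psi$. Any product of more than $k$ distinct operators $\Delta_v$ annihilates $\Psi$, so $\Psi_t$ is a polynomial in $t$ of degree at most $k$. For $t\in[0,1]$, each factor equals $(1-t)\mathrm{Id}+t\mathbb E_v$ and is a contraction on $L_1$.

Hence the polynomial $P(t)=\mathbb E[\Psi_t\cdot\operatorname{sgn}\sum_{v\in S}\Delta_v\Psi]$ satisfies $|P|\le\|\Psi\|_1$ on $[0,1]$. Markov's polynomial inequality states that $|P'(0)|\le2k^2\max_{[0,1]}|P|$ for polynomials of degree at most $k$. It gives

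$$\Big\|\sum_{v\in S}\Delta_v\Psi\Big\|_1\le2k^2\|\Psi\|_1 .$$

This contains the first claim. It also implies $\|\sum_v\varepsilon_v\Delta_v\Psi\|_1\le4k^2\|\Psi\|_1$ for all signs $\varepsilon_v$. For the second claim, average over uniform signs and use Khintchine's inequality $(\sum_vy_v^2)^{1/2}\le2\,\mathbb E|\sum_v\varepsilon_vy_v|$. ∎

### A.4 Proof of Lemma 3

Extend $\mathbb Q$ by an independent uniform $\pi$. Write $f=f(a)$ and $R=g(\pi)/f$. Each kernel term divided by $f$ is $\mathbb Q$-integrable, by Hölder's inequality.

*Step 1: concentration.* By (4) we have $\mathbb E_{\mathbb Q}R=1$, and by definition $\mathbb E_{\mathbb Q}|R|^d\le e^\Gamma$. Therefore

$$\mathbb E_{\mathbb Q}|R-1|=2\big(\mathbb E_{\mathbb Q}\max(R,1)-1\big)\le2\big((1+e^\Gamma)^{1/d}-1\big)=O(d^{-1/2}). \tag{8}$$

Averaging over $\pi$ gives $\mathbb E_{\mathbb Q}|W/f-1|=O(d^{-1/2})$.

*Step 2: the first three bounds.* Condition on $\mathcal M$. Then $\Psi=W/f-1$ has degree at most $k$ in the unmarked entries. Define the matrix $B\mathbf 1$ by $\langle B\mathbf 1,y\rangle=B(y,\mathbf 1)$.

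For an unmarked cell $v$, canonicity shows that $\Delta_vW$ is the sum of the terms containing $X_v$, which is $k(B\mathbf 1)_v$. The operator $\mathcal N=\sum_{v\text{ unmarked}}\Delta_v$ multiplies a term with $q$ unmarked entries by $q$. Hence

$$\mathcal NW=kB(b,\mathbf 1),\qquad(\mathcal N^2-\mathcal N)W=k(k-1)B(b,b).$$

Applying Lemma 2 to $\Psi$ and to $\mathcal N\Psi$, and then averaging over $\mathcal M$, gives

$$\mathbb E_{\mathbb Q}\,\frac{|B(b,\mathbf 1)|+|B(b,b)|+|b\circ B\mathbf 1|_2}{|f|}=O(d^{-1/2}). \tag{9}$$

*Step 3: the bound for all $S$.* Put $g_1(\pi)=k^kH(b\circ c_1^\pi,c_2^\pi,\dots,c_k^\pi)$. This is $g(\pi)$ minus its average over the unmarked entries in the cells of $c_1^\pi$. By (8),

$$\mathbb E_{\mathbb Q}|g_1(\pi)/f|\le2\,\mathbb E_{\mathbb Q}|R-1|=O(d^{-1/2}). \tag{10}$$

Now fix the array and $a$, and view $g_1$ as a function of degree at most $k$ in $\pi_1,\dots,\pi_n$. For a row $i$, write $\mathbb E_\pi[kc_j^\pi\mid\pi_i]=\mathbf 1+w_j$. The matrices $w_j$ are supported on row $i$ and sum to zero. Since no term of $H$ uses row $i$ twice,

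$$\mathbb E_\pi[g_1\mid\pi_i]=B(b,\mathbf 1)+B(b\circ w_1,\mathbf 1)-B(w_1,b).$$

Let $\varphi_i$ be the entry of $\xi$ in cell $(i,\pi_i(1))$. Then $|\varphi_i|\le1$, $\mathbb E_\pi\varphi_i=0$ and $\mathbb E_\pi[\varphi_iw_1]=\xi_{\{i\}}$. Consequently, with $\Delta_i$ acting on $\pi_i$,

$$\mathbb E_\pi[\varphi_i\,\Delta_ig_1]=\mathbb E_\pi[\varphi_i\,g_1]=B(b\circ\xi_{\{i\}},\mathbf 1)-B(\xi_{\{i\}},b).$$

Sum over $i\in S$. The Cauchy–Schwarz inequality, Lemma 2 and $|b\circ\xi_S|_2\le\sqrt{|S|}$ give, for every $S$,

$$|B(\xi_S,b)|\le\sqrt{|S|}\,\Big(|b\circ B\mathbf 1|_2+8k^2\,\mathbb E_\pi|g_1|\Big). \tag{11}$$

*Step 4: conclusion.* Consider $|W/f-1|$, the fraction in (9), and the bracket in (11) divided by $|f|$. Each has $\mathbb Q$-mean $O(d^{-1/2})$, by Step 1, (9) and (10). So all three are at most $\zeta/2$, except with probability $O(d^{-1/2}/\zeta)=O(\eta)$. In that case $|W|\ge|f|/2>0$, and the lemma follows. ∎

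### A.5 Proof of Lemma 4

Fix $a$, and let $\tau_i=\pi_i^{-1}(a_i)$ be the argument of $H$ that receives the marked entry of row $i$. If $\pi$ is uniform, then $\tau$ is uniform on $[k]^n$. Given $\tau$, the $\pi_i$ are independent, and row $i$ of $\mathbb E_\pi[kc_j^\pi\mid\tau]$ equals row $i$ of $\mathbf 1+z_{ij}\xi$, where

$$z_{ij}=k\,\mathbb I(\tau_i=j)-1 .$$

Therefore

$$\bar g(\tau):=\mathbb E_\pi[g\mid\tau]=H\Big(\mathbf 1+\sum_iz_{i1}\xi_{\{i\}},\ \dots,\ \mathbf 1+\sum_iz_{ik}\xi_{\{i\}}\Big).$$

If $\tau$ is instead drawn from a law whose density with respect to the uniform law is at most $\Lambda$, Jensen's inequality gives

$$|\mathbb E\,\bar g(\tau)|\le\Lambda^{1/d}G. \tag{12}$$

In all laws below, the $\tau_i$ with $i\notin S$ are uniform and independent of everything else. Let $H_q$ be the value of $H$ at $q$ arguments $\xi_S$ and $k-q$ arguments $\mathbf 1$. Thus $H_0=W$ and $H_2=B(\xi_S,\xi_S)$.

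Let $u\in[-1,\infty)^k$ have zero sum. Draw the $\tau_i$, $i\in S$, independently with $\Pr[\tau_i=j]=(1+u_j)/k$. Then

$$\mathbb E\,\bar g(\tau)=H(\mathbf 1+u_1\xi_S,\dots,\mathbf 1+u_k\xi_S). \tag{13}$$

*(a)* For $u=(1,-1,0,\dots,0)$, the right side of (13) equals $W-B(\xi_S,\xi_S)$. The law of $\tau$ does not depend on $a$. For any fixed $\tau$, drawing $a$ uniformly and then $\pi$ uniformly subject to $\pi_i(\tau_i)=a_i$ produces a uniform $\pi$. Hence $\mathbb E_a|\bar g(\tau)|^d\le G^d$ for each $\tau$. Jensen's inequality over $\tau$ gives (a).

*(b)* We first bound the higher coefficients. For $u=t(k-1,-1,\dots,-1)$ with $t\in[0,1]$, the right side of (13) equals

$$\sum_{q=0}^k(-1)^{q}(1-q)\binom kqH_q\,t^q .$$

By (12), this polynomial is bounded in absolute value by $k^{|S|/d}G\le kG$ on $[0,1]$. Its coefficients are therefore $O(G)$, so $H_q=O(G)$ for $q\ge2$.

Now draw the $\tau_i$, $i\in S$, without replacement from an urn holding $N/k$ copies of each element of $[k]$. This law is a marginal of the uniform law on $[k]^N$ conditioned on all $k$ counts being equal. Equal counts are the most likely of at most $(N+1)^k$ count vectors, so (12) holds with $\Lambda=(N+1)^k$.

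For distinct rows $i_1,\dots,i_q\in S$ and distinct $j_1,\dots,j_q\in[k]$,

$$\mathbb E\prod_{l=1}^q(1+z_{i_lj_l})=\frac{N^q}{(N)_q}=1+\binom q2\frac1N+O(N^{-2}).$$

By inclusion–exclusion,

$$\mu_q:=\mathbb E\prod_{l=1}^qz_{i_lj_l}=\sum_{l=0}^q(-1)^{q-l}\binom ql\frac{N^l}{(N)_l}.$$

Thus $\mu_0=1$, $\mu_1=0$ and $\mu_2=1/(N-1)$. For $q\ge3$ we have $\mu_q=O(N^{-2})$, because the $q$-th finite difference of a quadratic polynomial vanishes. Expanding $\bar g$ now gives

$$\mathbb E\,\bar g(\tau)=\sum_{q=0}^k\binom kq\mu_qH_q=W+\binom k2\frac{B(\xi_S,\xi_S)}{N-1}+O(N^{-2}G).$$

Together with (12), this proves (b). ∎

### A.6 Proof of Lemma 5

Let $\Phi\ge0$ be a function of the array and $a$ such that $\mathbb E_a\Phi\le1$ for every array. Then $\mathbb E_{\mathbb Q}[\Phi e^{-J_1}]\le\mathbb E[F^d\,\mathbb E_a\Phi]\le1$. Hence

$$\ln\Phi\le J_1+\ln d\quad\text{with $\mathbb Q$-probability at least }1-1/d. \tag{14}$$

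Put $t_i=\max_j|\ell_{ij}|$, and let $\hat a_i$ be the first column attaining this maximum. Define

$$T=\{i:t_i>\theta\},\qquad \sigma^2=\sum_{i\notin T}t_i^2 .$$

These objects depend on the array only. Let $\chi_i=\mathbb I(a_i\ne\hat a_i)$. We apply (14) to $\Phi_0=1$ and to

$$\Phi_1=\prod_{i\in T}\frac{k\,d^{-\chi_i}}{1+k/d},\qquad \Phi_2=\prod_{i\notin T}\exp\Big(\frac{t_i^2}{\theta^2}\Big(\frac14-\chi_i\Big)\Big),$$

$$\Phi_3=\exp\Big(\frac{\langle\ell,\xi_{T^c}\rangle}{\theta}-\frac{2\sigma^2}{\theta^2}\Big),\qquad \Phi_4=\frac{|W-B(\xi_{T^c},\xi_{T^c})|^d}{G^d},$$

with $\Phi_4=0$ if $G=0$. Each has $\mathbb E_a$-mean at most 1:

- For $\Phi_1$, each factor has mean $(1+(k-1)/d)/(1+k/d)\le1$.
- For $\Phi_2$, use $\mathbb E_ae^{-y\chi_i}\le1-\frac12(1-e^{-y})\le e^{-y/4}$ for $y\in[0,1]$.
- For $\Phi_3$, use Hoeffding's lemma. Under uniform $a$, the variables $\langle\ell,\xi_{\{i\}}\rangle$ are independent, centered, and at most $2t_i$ in absolute value.
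- For $\Phi_4$, use Lemma 4(a).

Intersect these five events with the event of Lemma 3. The intersection has probability $1-O(\eta)$. We work on it and suppose that $J_1+J_2\le\gamma_k\sqrt d$. Since $J_2\ge0$, and $J_1\ge-\ln d$ by the bound for $\Phi_0$, both $J_1$ and $J_2$ are $O(\sqrt d)$.

*The size of $T$.* If $\chi_i=1$, the cell $(i,\hat a_i)$ is unmarked. Hence

$$\sum_it_i^2\chi_i\le|b\circ\ell|_2^2\le\zeta^2. \tag{15}$$

In particular, $\sum_{i\in T}\chi_i\le\zeta^2/\theta^2=d^{1/3}$. The bound for $\Phi_1$ becomes

$$|T|\,(\ln k-k/d)\le J_1+(1+d^{1/3})\ln d .$$

Thus $|T|=O(\sqrt d)$ and $|T|\ln k\le J_1+O(\eta\sqrt d)$. This is the first claim.

*The rows outside $T$.* The bound for $\Phi_2$ and (15) give

$$\sigma^2\le4\zeta^2+O(\theta^2\sqrt d)=O(d^{-2/3}).$$

The bound for $\Phi_3$ then gives

$$K(\xi_{T^c},\mathbf 1)=\langle\ell,\xi_{T^c}\rangle\le2\sigma^2/\theta+O(\theta\sqrt d)=O(\eta). \tag{16}$$

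The bound for $\Phi_4$ gives $|1-K(\xi_{T^c},\xi_{T^c})|\le e^{(J_1+J_2+\ln d)/d}$, and so

$$K(\xi_{T^c},\xi_{T^c})\ge-O(d^{-1/2}). \tag{17}$$

*The second claim.* Recall that $\xi=\mathbf 1-\frac k{k-1}b$ and $K(\mathbf 1,\mathbf 1)=1$. By Lemma 3,

$$K(\xi,\xi)=1+O(\zeta),\qquad K(\xi,b)=O(\zeta),\qquad |K(\xi_T,b)|\le\zeta\sqrt{|T|}=O(d^{-1/6}).$$

Combining this with (16), we get

$$K(\xi_{T^c},\xi)=K(\xi_{T^c},\mathbf 1)-\frac{k}{k-1}\big(K(\xi,b)-K(\xi_T,b)\big)\le O(\eta).$$

Finally, by (17),

$$K(\xi_T,\xi_T)=K(\xi,\xi)-2K(\xi_{T^c},\xi)+K(\xi_{T^c},\xi_{T^c})\ge1-O(\eta).\qquad∎$$

### A.7 Proof of Proposition 1

For this $x$ we have $E_r(x)\sim\sum_{i\ne j}Y_iY_j$ and $L_r(x)\sim\sum_iY_i$, with $p=s/m$.

*(a)* Take $k=2$ and $N=2\nu$ as in the lower bound in A.1. Put $n=N^2$ and $m=\lceil ne^{d/\nu}/(2\nu)\rceil$. Then $1-1/m\le\beta\le1$ and $N/m\to0$, so $(\beta e^{1-\beta})^N\to1$. Lemma 1 therefore gives (5) again.

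*(b)* Apply Lemma 1 with $k=2$, $\nu=\lfloor d/\ln(1/(8p))\rfloor$ and $n=16\nu$. Then $\beta=8pe^{d/\nu}\to1$ and $(N)_2/\nu^2\to4$. Moreover,

$$N\ln2+N^2/n+4\lambda=\big(2\ln2+\tfrac14+32p\big)\nu\le2\nu .$$

Taking $d$-th roots gives the claim.

*(c)* With probability $(2m)^{-(n-1)}$, all columns of $A$ are equal, and the error is then $n(n-1)$. The lower limit of the numerator is thus at least $n(n-1)e^{-2(n-1)/n}$.

For the denominator, place the $2n$ non-zero entries of $A$ and $A'$ one at a time. Let $M$ count the entries whose row index has already occurred. Then $\Pr[M\ge j]\le\binom{2n}j(2n/m)^j$.

A row index that occurs $j+1\ge2$ times contributes at most $(j+1)^2/4$ to $|\langle Ax,A'x\rangle|$. Indices that occur at most once contribute nothing. The function $(j+1)^2$ is superadditive on the positive integers, so $|\langle Ax,A'x\rangle|\le(M+1)^2/4$. Since $n$ is fixed, the upper limit of the denominator is at most

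$$\max_{j\ge0}\frac{(j+1)^2}{4}e^{-2j/n}=\frac{n^2}{4}e^{-2(n-1)/n}.$$

Dividing the two bounds gives $4(1-1/n)$. ∎

## References

1. J. Bourgain. Walsh subspaces of $L^p$-product spaces. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1979–1980.
2. D. Carando, F. Marceca, P. Sevilla-Peris. Decoupling inequalities with exponential constants. arXiv:2012.15293.
3. V. H. de la Peña, E. Giné. *Decoupling: From Dependence to Independence*. Springer, 1999.
4. V. H. de la Peña, S. J. Montgomery-Smith, J. Szulga. Contraction and decoupling inequalities for multilinear forms and U-statistics. *Ann. Probab.* 22, 1994.
5. V. H. de la Peña, H. Yao, D. Alemayehu. Sharp decoupling inequalities for the variances and second moments of sums of dependent random variables. arXiv:2512.19063.
6. A. Eskenazis, P. Ivanisvili. Polynomial inequalities on the Hamming cube. *Probab. Theory Related Fields* 178, 2020.
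7. C. Freksen, L. Kamma, K. G. Larsen. Fully understanding the hashing trick. *NeurIPS*, 2018.
8. R. Ibragimov, Sh. Sharakhmetov, A. Cecen. Exact estimates for moments of random bilinear forms. arXiv:math/9909111.
9. M. Jagadeesan. Understanding sparse JL for feature hashing. *NeurIPS*, 2019.
10. W. B. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* 26, 1984.
11. W. B. Johnson, G. Schechtman, J. Zinn. Best constants in moment inequalities for linear combinations of independent and exchangeable random variables. *Ann. Probab.* 13, 1985.
12. D. M. Kane, J. Nelson. Sparser Johnson–Lindenstrauss transforms. *J. ACM* 61, 2014.
13. S. Kwapień. Decoupling inequalities for polynomial chaos. *Ann. Probab.* 15:1062–1071, 1987.
14. T. R. McConnell, M. S. Taqqu. Decoupling inequalities for multilinear forms in independent symmetric random variables. *Ann. Probab.* 14:943–954, 1986.
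15. R. O'Donnell, Y. Zhao. Polynomial bounds for decoupling, with applications. arXiv:1512.01603.
16. M. Skórski. Accurate analysis of sparse random projections. arXiv:2407.14518.
17. M. Skorski, A. Temperoni, M. Theobald. Robust and provable guarantees for sparse random embeddings. arXiv:2202.10815.
18. S. Verdú, T. S. Han. A general formula for channel capacity. *IEEE Trans. Inform. Theory* 40, 1994.
19. R. Vershynin. A simple decoupling inequality in probability theory. Note, 2011.
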